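# Jackknife inference for every linear estimator with a finite number of heterogeneous normal clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** I construct a closed-form two-sided confidence interval for the expectation of any linear estimator whose data are generated by finitely many independent normal shocks. The largest squared jackknife deviation is weighted by the squared Cauchy critical value, and all others by the squared normal critical value. The interval has at least its nominal coverage in finite samples at every confidence level of 90% or more. The means and covariances of the shocks and the fixed design are unrestricted, and the clusters on which the shocks act may overlap. The result therefore covers misspecified regressions with any number of controls, as well as multiway and dyadic dependence generated by additive shocks. The interval is contained in Hansen's Cauchy interval for correctly specified regressions and approaches the usual normal interval when no cluster is influential. The normal constant cannot be lowered, and at the 95% level the Cauchy constant cannot be lowered by more than 1.2%.

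## 1. Introduction

Clusters in economic data differ in the precision of their data, in their trends, and in their responses to treatment. Methods for inference with few clusters accommodate the first kind of heterogeneity well. Hagemann (2019) shows that a level-adjusted permutation test remains valid when cluster-level estimates have arbitrary variances. Its null hypothesis, however, gives all of these estimates the same mean. As he notes, following Roth et al. (2023), this excludes cluster-specific trends. It also excludes effects that vary across clusters and average to zero. No change of level repairs this: under the hypothesis of a zero average effect, the test has size at least one half whenever it can reject at all (Example 4.1).

The problem is not specific to comparisons of means. Applied work uses regressions with controls and fixed effects, often with clustering in more than one dimension. Unmodeled heterogeneity makes such a regression misspecified, and its coefficient is then interpreted as a weighted average. In this paper, I give one confidence interval for that average which is valid under normality for every design, every mean function, and every number of clusters.

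The main result is an inequality for the jackknife. Let $\hat\theta$ be a linear estimator and let $r_k$ be the change in $\hat\theta$ when cluster $k$ is deleted. Order these changes so that $r_{[1]}^2\ge\dots\ge r_{[q]}^2$. If the clusters receive independent normal shocks, then
$$\hat\theta\pm\Bigl(12.71^2\,r_{[1]}^2+1.96^2\sum_{k\ge2}r_{[k]}^2\Bigr)^{1/2}$$
covers $\mathrm E\hat\theta$ with probability at least 95%. The corresponding statement holds at all confidence levels of at least 90%. Only the most influential cluster needs a weight larger than the normal critical value. I also determine, up to a universal factor, the shortest expected length that a valid confidence set can have at any given normal distribution. The interval attains this order when each $\mathrm Er_k^2$ is comparable to the variance contributed by cluster $k$.

The difficulty lies in the generality of the design. For a simple average, each $r_k$ is the deviation of one cluster from a common center. With many controls or overlapping clusters, the $r_k$ can be strongly correlated with one another and with $\hat\theta$, and under misspecification their means are arbitrary. I use an argument from optimal experimental design to reduce every case to one of two spectral conditions. I then prove a tail bound for noncentral, dependent Student ratios under each condition.

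The closest earlier result is due to Hansen (2026). For a correctly specified regression with independent normal clusters, he shows that the coverage of the jackknife interval is bounded by the Cauchy distribution. At the 95% level this puts the weight $12.71^2$ on every $r_k^2$. The result here lowers all but one of these weights to $1.96^2$, dispenses with correct specification, and allows the clusters to overlap. That the jackknife overstates the variance on average goes back to Efron and Stein (1981). MacKinnon, Nielsen, and Webb (2023) recommend inspecting the $r_k$ as a diagnostic.

Several other methods control size under heterogeneous variances when the mean is correctly specified. Ibragimov and Müller (2010, 2016) build on the inequality of Bakirov and Székely (2006) for the $t$ statistic. Canay, Romano, and Shaikh (2017) change the signs of cluster-level estimates, and Pötscher and Preinerstorfer (2025) compute size-controlling critical values numerically. Alvarez, Ferman, and Wüthrich (2025) survey methods for few treated units and their restrictions on effect heterogeneity. That inference is possible at all without replication is the lesson of confidence intervals from a single normal observation (Abbott and Rosenblatt, 1962; Portnoy, 2019). Their least favorable distribution reappears below.

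I use the following notation. $Z,Z_1,Z_2,\dots$ are independent standard normal variables with distribution function $\Phi$ and density $\phi$, and $\|\cdot\|$ is the Euclidean norm. For a significance level $\alpha$, the two-sided normal and Cauchy critical values are
$$z=\Phi^{-1}(1-\alpha/2),\qquad c=\cot(\pi\alpha/2).$$
Normal vectors may be degenerate. Affine functions have nonrandom coefficients.

Proofs are in the appendix.

## 2. Jackknife inference with heterogeneous normal variables

In this section I state the coverage bound and show how far it can be improved.

Let $U_1,\dots,U_q$ be independent normal vectors of any finite dimensions. Let $\hat\theta$ be a real affine function of $U=(U_1,\dots,U_q)$. The parameter of interest is $\theta=\mathrm E\hat\theta$. For each $k$, let $\hat\theta_{(k)}$ be an affine function of $(U_j)_{j\ne k}$. The leading choice is the estimator recomputed without the data that $U_k$ affects, but no relation to $\hat\theta$ is required. Put $r_k=\hat\theta-\hat\theta_{(k)}$ and define $h\ge0$ by
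$$h^2=c^2r_{[1]}^2+z^2\sum_{k\ge2}r_{[k]}^2=z^2\sum_{k=1}^qr_k^2+(c^2-z^2)\max_kr_k^2. \tag{1}$$

**Theorem 2.1 (Coverage).** *Let $q\ge1$ and $0<\alpha\le0.1$. For all independent normal vectors $U_1,\dots,U_q$ and all affine $\hat\theta,\hat\theta_{(1)},\dots,\hat\theta_{(q)}$ such that $\hat\theta_{(k)}$ does not involve $U_k$,*
$$P\bigl(|\hat\theta-\theta|>h\bigr)\le\alpha.$$

The Efron–Stein inequality states that $\operatorname{Var}\hat\theta\le\mathrm E\sum_kr_k^2$. Theorem 2.1 is a counterpart for coverage, in which the bound is computed from the observed $r_k$. Conditioning on the covariance matrices extends it to heavy-tailed distributions such as the multivariate $t$.

**Corollary 2.2 (Scale mixtures).** *Suppose that, conditional on possibly dependent random matrices $\Sigma_1,\dots,\Sigma_q$, the $U_k$ are independent $N(\mu_k,\Sigma_k)$ with nonrandom $\mu_k$. Then Theorem 2.1 holds with $\theta$ equal to the value of $\hat\theta$ at $(\mu_1,\dots,\mu_q)$.*

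There is almost no room to improve the constants in (1).

**Proposition 2.3 (Constants).** *If Theorem 2.1 remains true with positive numbers $(c',z')$ in place of $(c,z)$, then $z'\ge z$ and $c'^2+z'^2\ge c^2$.*

Hence $z$ is optimal whatever weight is given to the largest term. With $z'=z$ and $\alpha=0.05$, the constant $c=12.71$ cannot be replaced by anything below $12.55$.

One may ask whether a confidence set of a different form could be much shorter. Fix $\hat\theta$ and let $\mathcal P$ be the set of all distributions under which the $U_k$ are independent and normal. For $P\in\mathcal P$, write $\hat\theta-\theta=\sum_ke_k$, where $e_k$ is an affine function of $U_k$ with mean zero and variance $\sigma_k^2$. Order the standard deviations as $\sigma_{[1]}\ge\dots\ge\sigma_{[q]}$ and define
$$\sigma^2=\sum_k\sigma_k^2,\qquad H=\max_k\sigma_{[k]}\sqrt{2\log(1+k)},\qquad\Lambda(P)=z\sigma+H/\alpha.$$

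**Theorem 2.4 (Length).** *There is a universal constant $\eta>0$ such that the following holds for all $0<\alpha\le0.1$ and all $P\in\mathcal P$.*

*(i) If a measurable confidence set $C$ covers $\theta$ with probability at least $1-\alpha$ throughout $\mathcal P$, then its Lebesgue measure satisfies $\mathrm E_P|C|\ge\eta\Lambda(P)$.*

*(ii) If $\mathrm E_Pr_k^2\le K^2\sigma_k^2$ for all $k$, then $\mathrm E_Ph\le3K\Lambda(P)$.*

The condition in (ii) holds with $K=1$ if $\hat\theta_{(k)}$ replaces $U_k$ in $\hat\theta$ by the fixed vector $\mathrm E_PU_k$. The resulting interval is valid on all of $\mathcal P$ by Theorem 2.1. Thus $\Lambda(P)$ is the order of the smallest attainable expected length at every $P$, even for procedures tailored to $P$. In particular, a term proportional to $1/\alpha$ and governed by the largest clusters is unavoidable. Example 3.1 bounds $K$ for the ordinary jackknife.

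## 3. Jackknife inference with heterogeneous clusters

I now apply Theorem 2.1 to regression models and then replace exact normality by a central limit theorem within clusters. Regressors and treatment assignments are fixed or conditioned on.

**Example 3.1 (Misspecified regression).** Cluster $k$ has outcome vector $Y_k$ and regressor matrix $W_k$. Suppose the $Y_k$ are independent and normal with arbitrary means and covariances. Stack the data into $Y$ and $W$, and let
$$\hat\theta=v'(W'W)^{+}W'Y$$
be a linear combination of least squares coefficients, where $+$ denotes the Moore–Penrose inverse. Compute $\hat\theta_{(k)}$ by the same formula without cluster $k$. Theorem 2.1 applies with $U_k=Y_k$, and $\theta$ is the corresponding coefficient in the projection of $\mathrm EY$ on $W$. The number of regressors and the leverage of the clusters are unrestricted. The parameter need not be identified within any cluster.

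Suppose now that the regression happens to be correct, with iid errors and $W$ of full column rank. If the eigenvalues of all $P_k=W_k(W'W)^{-1}W_k'$ are at most $\bar p<1$, the usual deletion formula gives
$$r_k=v'(W'W)^{-1}W_k'(I-P_k)^{-1}\hat u_k.$$
The residual vector $\hat u_k$ has mean zero and covariance equal to the error variance times $I-P_k$. Theorem 2.4(ii) therefore holds with $K^2=1/(1-\bar p)$. □

**Example 3.2 (Difference in differences).** Let $U_k$ be a normally distributed estimate of the before-after change in cluster $k$, independent across clusters. Its mean is $\theta_{0,k}+\delta_kD_k$, where $D_k$ indicates treatment. Both the trend $\theta_{0,k}$ and the effect $\delta_k$ may vary with $k$. If the trends have the same average in the two groups, the comparison of means is unbiased for the average of $\delta_k$ over the treated clusters. The interval $\hat\theta\pm h$ then covers that average with probability at least $1-\alpha$.

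Theorem 2.1 applies equally after regression adjustment for cluster-level covariates, and to linear estimators for staggered adoption such as that of Borusyak, Jaravel, and Spiess (2024). Identifying assumptions are needed only to give $\mathrm E\hat\theta$ a causal meaning. □

**Example 3.3 (Overlapping clusters).** Let $A_1,\dots,A_q$ be arbitrary sets of observations that together cover the sample. Suppose $Y=\sum_kU_k$, where the $U_k$ are independent normal vectors and $U_k$ is zero outside $A_k$. Equivalently, $Y$ is normal with an arbitrary mean, and its covariance is a sum of positive semidefinite matrices supported on the sets $A_k\times A_k$. This is more restrictive than zero correlation between observations that share no cluster, but it permits arbitrary loadings on the shocks and arbitrary independent idiosyncratic errors.

A linear estimator computed from the observations outside $A_k$ does not involve $U_k$, so Theorem 2.1 applies. For two-way clustering, the $A_k$ are the rows and the columns of the array. For dyadic data, $A_k$ contains the pairs that include node $k$. For a spatial or temporal moving average, $A_k$ contains the observations reached by the $k$-th block of innovations. □

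The next result covers a fixed number of large clusters with non-normal data. In Example 3.1 it applies to the cluster sums $U_{n,k}=W_k'Y_k$ when the number of regressors is fixed and these sums obey a central limit theorem.

**Theorem 3.4 (Large clusters).** *Let $q$ be fixed and $0<\alpha\le0.1$. Suppose $U_{n,k}=\mu_{n,k}+B_{n,k}\zeta_{n,k}$, where the vectors $\mu_{n,k}$ and matrices $B_{n,k}$ are nonrandom and $\zeta_n=(\zeta_{n,1},\dots,\zeta_{n,q})$ converges in distribution to a standard normal vector of fixed dimension. For each $n$, choose any affine statistics as in Section 2 and let $\theta_n$ be the value of $\hat\theta_n$ at $(\mu_{n,1},\dots,\mu_{n,q})$. Then*
$$\limsup_{n\to\infty}P\bigl(|\hat\theta_n-\theta_n|>h_n\bigr)\le\alpha.$$

*Remarks.* (i) The $\mu_{n,k}$, the $B_{n,k}$, and the design need not converge. Different clusters may have different rates of convergence.

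(ii) Ratios can be handled by test inversion, as in Anderson and Rubin (1949). Let $\hat\gamma_1$ and $\hat\gamma_2$ be affine in $U$, for example a reduced-form and a first-stage coefficient, with $\mathrm E\hat\gamma_2\ne0$. Let $h(t)$ be (1) computed for $\hat\gamma_1-t\hat\gamma_2$. Under the assumptions of Theorem 2.1, the set $\{t:|\hat\gamma_1-t\hat\gamma_2|\le h(t)\}$ covers $\mathrm E\hat\gamma_1/\mathrm E\hat\gamma_2$ with probability at least $1-\alpha$. This allows for a weak instrument, heterogeneous effects, and few clusters at the same time.

(iii) Because $h^2\ge z^2\sum_kr_k^2$, the interval is also valid whenever the usual jackknife interval is. The ratio of their lengths tends to one if $\max_kr_k^2/\sum_kr_k^2\to0$.

(iv) The guarantee is two-sided. I do not claim that each tail has probability at most $\alpha/2$. □

## 4. Numerical results

This section reports the critical values implied by (1) and illustrates what happens to existing tests when the means differ.

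Let $\rho=\max_kr_k^2/\sum_kr_k^2$ be the share of the jackknife variance due to the most influential cluster. The interval multiplies the standard error $(\sum_kr_k^2)^{1/2}$ by $\{z^2+(c^2-z^2)\rho\}^{1/2}$. Table 1 lists this multiplier. Its first column is the value that Hansen's Cauchy bound prescribes for every data set. When one cluster is influential, the interval is much longer than a conventional one.

**Table 1.** Critical value as a function of $\alpha$ and the largest variance share $\rho$.

| $\alpha$ | $\rho=1$ | .5 | .25 | .1 | .05 | .01 | $\rho\to0$ |
|---|---|---|---|---|---|---|---|
| .10 | 6.31 | 4.61 | 3.46 | 2.53 | 2.14 | 1.75 | 1.64 |
| .05 | 12.71 | 9.09 | 6.58 | 4.43 | 3.42 | 2.33 | 1.96 |
| .01 | 63.66 | 45.05 | 31.91 | 20.28 | 14.45 | 6.86 | 2.58 |

**Example 4.1 (Difference in differences, cont.).** Suppose there are $q_1\ge2$ treated clusters and at least two controls. All control estimates equal $0$, and $q_1-1$ treated estimates equal $1$. The last treated estimate is $1-q_1+sZ$, so the average effect is zero. The zero variances can be replaced by small positive ones.

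The observed comparison of means is the unique maximum of its permutation distribution whenever the last estimate is positive. This has probability $\Phi((1-q_1)/s)$, which tends to $1/2$ as $s\to\infty$. Every adjusted permutation test that can reject therefore has size at least $1/2$.

For $s=q_1$, the two-sample $t$ statistic with unpooled variances is $Z/|Z-1|$. It exceeds a critical value $t>1$ with probability
$$\Phi\bigl(t/(t-1)\bigr)-\Phi\bigl(t/(t+1)\bigr).$$
At $t=2$ this is $0.23$, however many clusters there are. By Theorem 2.1, the test that rejects if $|\hat\theta|>h$ has rejection probability at most $\alpha$ for every $s$. □

## Appendix A. Additional theoretical results

The analytic part of Theorem 2.1 is a bound for a Student ratio whose denominator is noncentral and may depend on the numerator.

Let $(S,X)$ be jointly normal, where $S\sim N(0,1)$ and the vector $X$ has arbitrary mean $b$ and covariance $\Sigma$. Write $X=b+S\beta+\xi$ with $\xi\sim N(0,\Omega)$ independent of $S$, so that $\Sigma=\Omega+\beta\beta'$. Define
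$$d=\operatorname{tr}\{\Sigma(I+\Sigma)^{-1}\},\qquad\Delta=\det(I+\Sigma),\qquad\kappa=\beta'(I+\Omega)^{-1}\beta.$$

**Proposition A.1 (Noncentral dependent ratios).** *Let $0<\alpha\le0.1$. Then $P(|S|>\|X\|)\le\alpha$ under each of the following conditions:*

*(i) $d\ge z^2$;*

*(ii) $\Delta\ge c^2+2.2$;*

*(iii) $\Delta\ge c^2$ and $\kappa\ge1/2$.*

Three lemmas are needed. For a finite list $\nu$ of nonnegative numbers, put
$$F(\nu)=P\Bigl(Z^2>\sum_j\nu_jZ_j^2\Bigr),\qquad d(\nu)=\sum_j\frac{\nu_j}{1+\nu_j},\qquad\Delta(\nu)=\prod_j(1+\nu_j),$$
and let $\psi(x)=P(Z^2>x)$.

**Lemma A.2 (Central independent ratios).**

*(a) If $\Delta(\nu)>1$, then $F(\nu)\le\frac2\pi(\Delta(\nu)-1)^{-1/2}$.*

*(b) If $t\ge1$, then $F(t\nu)\le t^{-d(\nu)/2}F(\nu)$.*

*(c) If $d(\nu)\ge1$, then $F(\nu)\le\psi(d(\nu))$.*

**Lemma A.3 (One observation).** *For $m>1$, $s_0\in\mathbb R$, and $v\ge0$,*
$$P\bigl(Z^2>m^2(Z-s_0)^2+v\bigr)\le\frac{e^{-v/2}}{2m}.$$

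**Lemma A.4 (Trace and determinant).** *If $\tau=\sum_j\nu_j\ge13$, then $d(\nu)(2+\tau)\le\Delta(\nu)+1/2$.*

## Appendix B. Proofs

For $0<\alpha\le0.1$ I use the inequalities
$$z^2>2.7,\qquad c^2>39,\qquad c^2>14z^2,\qquad\frac{4}{\pi^2(c^2+2/3)}\le\alpha^2. \tag{2}$$
At $\alpha=0.1$ we have $z=1.644\ldots$ and $c=6.313\ldots$, so the first three hold there. The first two extend to smaller $\alpha$ by monotonicity. For the third, note that $t\cdot\frac2\pi\arctan(1/(\sqrt{14}\,t))$ increases in $t$, whereas $tP(|Z|>t)$ decreases for $t\ge1$. The Cauchy tail at $\sqrt{14}\,z$ therefore stays above $\alpha$. The fourth inequality is $\cot^2x\ge x^{-2}-2/3$ for $0<x<\pi$.

**Proof of Theorem 2.1.** *Step 1: Coordinates.* Write each $U_k$ as an affine function of a standard normal vector $\zeta_k$ and stack these independent vectors into $\zeta$. Then
$$S:=\hat\theta-\theta=s'\zeta,\qquad r_k=\mathrm Er_k+a_k'\zeta$$
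for nonrandom vectors $s$ and $a_k$. The result is trivial if $s=0$, so rescale to $\|s\|=1$.

Decompose $s=\sum_k\sigma_ku_k$, where $\sigma_k\ge0$ and $u_k$ is a unit vector supported on block $k$. Because $\hat\theta_{(k)}$ does not involve $U_k$, the vectors $a_k$ and $s$ agree on block $k$. Hence the $u_k$ are orthonormal and
$$a_k'u_k=\sigma_k,\qquad\sum_k\sigma_k^2=1.$$

*Step 2: A quadratic lower bound for $h^2$.* For a probability vector $p$, let
$$\omega_k=z^2+(c^2-z^2)p_k,\qquad M=\sum_k\omega_ka_ka_k'.$$
Choose $p$ to maximize $\log\det(I+M)$. This choice depends on the distribution of the data but is nonrandom. The vector $X=(\sqrt{\omega_k}\,r_k)_{k\le q}$ satisfies $\|X\|\le h$ by (1). It therefore suffices to verify one of the conditions of Proposition A.1.

Let $A$ be the matrix with rows $\sqrt{\omega_k}\,a_k'$. Then $\Sigma=AA'$, $M=A'A$, and $\beta=As$. Put $N=(I+M)^{-1}$ and $\tau=\operatorname{tr}M$. Since $\Sigma$ and $M$ have the same nonzero eigenvalues, $d=\operatorname{tr}(MN)$ and $\Delta=\det(I+M)$. The Woodbury and Sherman–Morrison identities give
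$$s'Ns=1-\beta'(I+\Sigma)^{-1}\beta=\frac1{1+\kappa}. \tag{3}$$
If $d\ge z^2$, condition (i) holds. Assume from now on that $d<z^2$.

*Step 3: Consequences of optimality.* Let $\ell_k=a_k'Na_k$. Label the clusters so that $\ell_1>0$ is the largest of these numbers, and put $L=\sum_{k\ge2}\ell_k$. The derivative of $\log\det(I+M)$ in $p_k$ is $(c^2-z^2)\ell_k$. As in Kiefer and Wolfowitz (1960), the optimal $p$ is therefore supported on $\{k:\ell_k=\ell_1\}$. It follows that
$$d=\sum_k\omega_k\ell_k=c^2\ell_1+z^2L. \tag{4}$$

The Cauchy–Schwarz inequality gives $\sigma_k^2=(a_k'u_k)^2\le\ell_k(1+u_k'Mu_k)$. Let $R=\tau-u_1'Mu_1$. Orthonormality implies $R\ge\sum_{k\ge2}u_k'Mu_k$, and hence
$$\sigma_1^2\le\ell_1(1+\tau-R),\qquad1-\sigma_1^2\le L+\min\{L,\ell_1\}R. \tag{5}$$

I claim that at least one of the following holds:
$$\text{(I)}\quad d(2+\tau)\ge c^2+z^2,\qquad\qquad\text{(II)}\quad L<\ell_1\ \text{ and }\ d(1+\tau-R)\ge c^2.$$
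If $L\ge\ell_1$, adding the inequalities in (5) gives $1\le(L-\ell_1)+(2+\tau)\ell_1$. Multiply by $d$ and use (4) on the left to obtain
$$z^2(L-\ell_1)+(c^2+z^2)\ell_1\le d(L-\ell_1)+d(2+\tau)\ell_1.$$
Because $d<z^2$, this implies (I). If $L<\ell_1$, adding the inequalities gives $1\le(2+\tau)L+(1+\tau-R)(\ell_1-L)$, so
$$(c^2+z^2)L+c^2(\ell_1-L)\le d(2+\tau)L+d(1+\tau-R)(\ell_1-L).$$
This is impossible if both (I) and (II) fail.

*Step 4: Conclusion.* In both cases, $d<z^2$ and (2) give $\tau>13$. Thus Lemma A.4 applies, and $d\ge\tau/(1+\tau)>0.9$.

In case (I), the lemma gives $\Delta\ge c^2+z^2-1/2\ge c^2+2.2$, which is condition (ii).

In case (II), it gives $\Delta\ge c^2+0.9(1+R)-1/2$. Condition (ii) follows if $R\ge2$. Suppose $R<2$. We still have $\Delta\ge c^2$. Since $L<\ell_1$, the maximum of the $\ell_k$ is unique, so $p_1=1$ and $M-c^2a_1a_1'$ is positive semidefinite. Consequently
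$$\ell_1\le c^{-2},\qquad c^2\|a_1-\sigma_1u_1\|^2\le\operatorname{tr}\{(I-u_1u_1')M\}=R<2.$$
By (5), also $\|s-\sigma_1u_1\|^2=1-\sigma_1^2\le L(1+R)\le3c^{-2}$. The eigenvalues of $N$ are at most one, so
$$\sqrt{s'Ns}\le\sqrt{\ell_1}+\|s-a_1\|\le\frac{1+\sqrt2+\sqrt3}{c}<\sqrt{2/3}.$$
By (3), $\kappa>1/2$, and condition (iii) holds. ∎

**Proof of Proposition A.1.** Write $Q=P(|S|>\|X\|)$ and let $\nu$ be the eigenvalues of $\Omega$. Put $D=\Delta(\nu)$, so that $\Delta=D(1+\kappa)$.

*Step 1: Removing the mean.* Let $f(b)=P(S>\|b+S\beta+\xi\|)$. By symmetry, $Q=f(b)+f(-b)$. Put $Q_0=2f(0)$.

I use two classical facts. Marginals of log-concave functions are log-concave (Prékopa, 1973). Since $\{(s,x,b):s>\|b+s\beta+x\|\}$ is convex, $f$ is log-concave and $f(b)f(-b)\le Q_0^2/4$. Next, shifting a centered normal vector cannot increase the probability of a symmetric convex set (Anderson, 1955). Applied conditionally on $S$, this gives $f(\pm b)\le F(\nu)/2$.

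For any $B\ge F(\nu)$, expanding $(B/2-f(b))(B/2-f(-b))\ge0$ now yields
$$Q\le\frac B2\Bigl(1+\frac{Q_0^2}{B^2}\Bigr). \tag{6}$$

*Step 2: The central probability.* The variable $\|S\beta+\xi\|^2-S^2$ is distributed as a quadratic form in independent standard normal variables with matrix
$$G=\begin{pmatrix}\|\beta\|^2-1&\beta'\Omega^{1/2}\\ \Omega^{1/2}\beta&\Omega\end{pmatrix}.$$
I show that
$$Q_0\le F\bigl((1+\kappa)\nu\bigr) \tag{7}$$
and that, if $D>1$,
$$Q_0^2\le\frac{4\chi}{\pi^2(D-1)},\qquad\text{where }\chi=\begin{cases}1-\kappa,&\kappa\le1/2,\\ 1/(4\kappa),&\kappa\ge1/2.\end{cases} \tag{8}$$

If $G$ is positive semidefinite, then $Q_0=0$ and both claims hold. Otherwise, Cauchy's interlacing theorem shows that $G$ has exactly one negative eigenvalue, say $-1/t_0$. Its other eigenvalues can be labeled so that $\lambda_j\ge\nu_j$, and $Q_0=F(t_0\lambda)$.

Let $\kappa(t)=t\beta'(I+t\Omega)^{-1}\beta$. This function is nondecreasing and concave on $[0,\infty)$, and $\kappa(1)=\kappa$. The Schur complement formula gives
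$$(1-t/t_0)\,\Delta(t\lambda)=\det(I+tG)=\Delta(t\nu)\bigl(1-t+\kappa(t)\bigr). \tag{9}$$
Thus $t_0=1+\kappa(t_0)\ge1$, and therefore $t_0\ge1+\kappa$. This proves (7).

Differentiating (9) at $t_0$ gives $\Delta(t_0\lambda)=w\Delta(t_0\nu)$, where $w=t_0(1-\kappa'(t_0))$. Interlacing implies $w\ge1$. Hence $\Delta(t_0\lambda)-1\ge wt_0(D-1)$, and Lemma A.2(a) gives
$$Q_0^2\le\frac{4}{\pi^2wt_0(D-1)}.$$
By concavity,
$$\kappa\le\kappa(t_0)-\kappa'(t_0)(t_0-1)=w(1-1/t_0).$$
It follows that $1/(wt_0)\le w^{-1}(1-\kappa w^{-1})\le\max_{0\le x\le1}x(1-\kappa x)=\chi$. This proves (8).

*Step 3: Condition (i).* Let $y=1/(1+\kappa)$. The Sherman–Morrison identity gives
$$d-d(\nu)=\frac{\beta'(I+\Omega)^{-2}\beta}{1+\kappa}\le1-y.$$
Thus $d(\nu)\ge z^2-1+y>3/2$. Use (6) with $B=F(\nu)$, then (7) and Lemma A.2(b) and (c), to obtain
$$Q\le\tfrac12\bigl(1+y^{3/2}\bigr)\,\psi(z^2-1+y).$$

The function $\psi$ is log-convex by (10) below. Therefore $\psi(z^2-1)/\psi(z^2)\le\psi(1.7)/\psi(2.7)<2$, because $\psi(1.7)<0.193$ and $\psi(2.7)>0.1$. Log-convexity also gives
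$$\psi(z^2-1+y)\le\psi(z^2)^y\,\psi(z^2-1)^{1-y}\le2^{1-y}\alpha.$$

The function $2^y-1-(y+y^2)/2$ is concave on $[0,1]$ and vanishes at both endpoints. Hence $1+y^{3/2}\le1+(y+y^2)/2\le2^y$, and $Q\le\alpha$.

*Step 4: Conditions (ii) and (iii) with $\kappa\le7/4$.* Here $D=\Delta/(1+\kappa)>1$. By Lemma A.2(a), we may take $B=\frac2\pi(D-1)^{-1/2}$ in (6). Together with (8), this gives
$$Q^2\le\frac{4}{\pi^2}\cdot\frac{J}{\Delta-1-\kappa},\qquad J=\frac{(1+\kappa)(1+\chi)^2}{4}.$$

If $\kappa<1/2$, then condition (ii) holds. In that case $J=(1+\kappa)(1-\kappa/2)^2\le1$ and $\Delta-1-\kappa\ge c^2+0.7$. Hence $Q\le\alpha$ by (2).

If $1/2\le\kappa\le7/4$, then $4J=\kappa+\frac32+\frac9{16\kappa}+\frac1{16\kappa^2}$ is convex in $\kappa$. The values of $J$ at the endpoints are $27/32$ and $44/49$, so $J\le0.9$. Because $\Delta\ge c^2>39$,
$$\frac{J}{\Delta-1-\kappa}\le\frac{0.9}{c^2-2.75}\le\frac1{c^2+2/3}.$$
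Again $Q\le\alpha$ by (2).

*Step 5: Conditions (ii) and (iii) with $\kappa>7/4$.* Let $m=\|\beta\|\ge\sqrt\kappa>1$ and let $\Pi$ be the projection onto the orthogonal complement of $\beta$. Then $\|X\|^2=m^2(S-s_0)^2+V$, where $s_0$ and $V=\|\Pi(b+\xi)\|^2$ are functions of $\xi$. Lemma A.3, applied conditionally on $\xi$, and the Laplace transform of a normal quadratic form give
$$Q\le\frac{\mathrm Ee^{-V/2}}{2m}\le\frac{\det(I+\Pi\Omega\Pi)^{-1/2}}{2m}.$$
Cramer's rule in an orthonormal basis containing $\beta/m$ shows that $\det(I+\Pi\Omega\Pi)=D\kappa/m^2$. Therefore, by (2),
$$Q^2\le\frac{1+\kappa}{4\kappa\Delta}\le\frac{11}{28c^2}\le\frac4{\pi^2(c^2+2/3)}\le\alpha^2.\qquad∎$$

**Proof of Lemma A.2.** Craig's (1991) formula states that, for $x\ge0$,
$$\psi(x)=\frac2\pi\int_0^{\pi/2}e^{-ux/2}\,d\vartheta,\qquad u=1/\sin^2\vartheta\ge1. \tag{10}$$
Taking expectations gives $F(\nu)=\frac2\pi\int_0^{\pi/2}\Delta(u\nu)^{-1/2}d\vartheta$. Discard the zero entries of $\nu$ and put $x_j=\nu_j/(1+\nu_j)$.

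Part (a) follows from $\Delta(u\nu)\ge u(\Delta(\nu)-1)$ and $\int_0^{\pi/2}\sin\vartheta\,d\vartheta=1$. Part (b) follows from
$$\frac{1+tu\nu_j}{1+u\nu_j}\ge1+(t-1)x_j\ge t^{x_j}.$$

For (c), let $d=d(\nu)$ and $n_j=d/x_j>1$. Since $\sum_j1/n_j=1$, the weighted arithmetic-geometric mean inequality gives $\Delta(u\nu)^{-1/2}\le\sum_jn_j^{-1}(1+u\nu_j)^{-n_j/2}$. By (10),
$$F(\nu)\le\max_jP\bigl(Z^2>\nu_j\chi^2_{n_j}\bigr),$$
where $\chi_n^2$ is an independent chi-square variable with possibly non-integer degrees of freedom.

The next comparison is a bound of Wallace (1959). The density of $\log(1+Z^2/\chi_n^2)$ at $w>0$ is proportional to $e^{-(n-1/2)w/2}\{2\sinh(w/2)\}^{-1/2}$. Its ratio to the density of $Z^2/(n-1/2)$ is decreasing, so the first variable is stochastically smaller than the second. Thus
$$P\bigl(Z^2>\nu_j\chi^2_{n_j}\bigr)\le\psi\bigl((n_j-\tfrac12)\log(1+\nu_j)\bigr).$$
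Finally, $\log(1+\nu_j)\ge2\nu_j/(2+\nu_j)$ gives
$$(n_j-\tfrac12)\log(1+\nu_j)\ge d+\frac{\nu_j(d-1)}{2+\nu_j}\ge d.\qquad∎$$

**Proof of Lemma A.3.** I first show that
$$2\bigl(\Phi(y_2)-\Phi(y_1)\bigr)\le\frac{y_2-y_1}{y_2+y_1},\qquad0\le y_1<y_2. \tag{11}$$
This is clear for $y_1=0$. Otherwise fix $x=\log(y_2/y_1)$, so that the right side is $\tanh(x/2)$. Let $T(x)$ be the maximum of the left side for this $x$. At the maximum, $y_1\phi(y_1)=y_2\phi(y_2)$. Hence $y_2^2-y_1^2=2x$, $y_1y_2=x/\sinh x$, and $y_1^2+y_2^2=2x\coth x$. It follows that
$$T'(x)=2y_2\phi(y_2)=\sqrt{2/\pi}\,\Bigl(\frac{x}{\sinh x}\Bigr)^{1/2}e^{-x\coth(x)/2}.$$
Direct differentiation gives
$$\frac{d}{dx}\log\frac{T'(x)}{\frac12\operatorname{sech}^2(x/2)}=\frac1{2x}\Bigl(1-\frac{x}{\sinh x}\Bigr)^2\ge0.$$
Both $T(x)$ and $\tanh(x/2)$ are distribution functions on $(0,\infty)$, and the ratio of their densities is nondecreasing. Hence $T(x)\le\tanh(x/2)$, which is (11).

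The set $\{s:s^2>m^2(s-s_0)^2+v\}$ is empty or a bounded open interval that does not contain zero. By symmetry, take it to be $(s_1,s_2)$ with $s_1\ge0$. Put $y(s)=\sqrt{s^2-v}$ and $y_i=y(s_i)=m|s_i-s_0|$. Then $m(s_2-s_1)\le y_1+y_2$.

The function $y$ is concave, so it lies above its chord. Also, $\phi(s)=e^{-v/2}\phi(y(s))$. Therefore, by (11),
$$\int_{s_1}^{s_2}\phi(s)\,ds\le e^{-v/2}\,\frac{s_2-s_1}{y_2-y_1}\bigl(\Phi(y_2)-\Phi(y_1)\bigr)\le\frac{e^{-v/2}}{2m}.\qquad∎$$

**Proof of Lemma A.4.** Write $d=d(\nu)$ and $\Delta=\Delta(\nu)$, and let $\nu_1$ be the largest entry.

Suppose $\nu_1\le6$ and put $l=\log\Delta$. Concavity of the logarithm gives $l\ge\tau\log(7)/6$, so $l>4.2$ and $\tau\le3.1\,l$. Since also $d\le l$,
$$d(2+\tau)\le2l+3.1\,l^2\le e^l=\Delta.$$
The last inequality holds at $l=4.2$, and $(2l+3.1\,l^2)e^{-l}$ decreases from there on.

Suppose $\nu_1>6$. Let $x_j=\nu_j/(1+\nu_j)$ and
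$$y=\sum_{j\ge2}x_j,\qquad t=\sum_{j\ge2}\nu_j,\qquad g=\prod_{j\ge2}(1+\nu_j)-1-y.$$
Expanding the product gives $g\ge(t-y)+\sum_{2\le i<j}\nu_i\nu_j$, and $t-y=\sum_{j\ge2}x_j\nu_j$. Hence $t-y\le g$ and $y^2\le yt\le2g$. Now $\Delta=(1+\nu_1)(1+y+g)$, whereas
$$d(2+\tau)=(x_1+y)(2+\nu_1+t)\le(1+\nu_1)(1+y)+t+y+yt.$$
Subtracting gives $d(2+\tau)-\Delta\le2y-(\nu_1-2)g\le2y-2y^2\le1/2$. ∎

**Proof of Proposition 2.3.** Let the $U_k$ be iid standard normal, let $\hat\theta$ be their mean, and let $\hat\theta_{(k)}$ be the mean without $U_k$. Then $r_k=(U_k-\hat\theta)/(q-1)$. As $q\to\infty$, we have $q\sum_kr_k^2\to1$ and $q\max_kr_k^2\to0$ in probability. The non-coverage probability tends to $P(|Z|>z')$, so $z'\ge z$.

For $q=2$, we have $r_1=-r_2=(U_1-U_2)/2$, and $\hat\theta/r_1$ is standard Cauchy. The interval fails if $|\hat\theta/r_1|>(c'^2+z'^2)^{1/2}$, so $c'^2+z'^2\ge c^2$. ∎

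**Proof of Theorem 2.4.** Label the clusters so that $\sigma_1\ge\dots\ge\sigma_q$. The case $\sigma=0$ is trivial. Subtract a constant so that $\theta=0$ under $P$.

(i) If $\sigma_k>0$, then $U_k$ is the sum of a fixed vector times $e_k$ and a normal vector independent of $e_k$. Changing the distributions of such $e_k$ to other normal distributions, while keeping everything else fixed, gives a member of $\mathcal P$. Its parameter is the sum of the new means of the $e_k$. As in Pratt (1961), I use $\mathrm E_P|C|=\int P(t\in C)\,dt$.

First shift each $e_k$ by $t\sigma_k^2/\sigma^2$. The new parameter is $t$, and the Neyman–Pearson lemma gives $P(t\in C)\ge\Phi(z_1-|t|/\sigma)$ with $z_1=\Phi^{-1}(1-\alpha)>1.28$. Hence $\mathrm E_P|C|\ge z_1\sigma$. Moreover, $z_1\ge z/2$, and $\sigma_k^2\le\sigma^2/k$ implies $H\le\sigma\sqrt{2\log2}\le z_1\sigma$. Thus
$$\mathrm E_P|C|\ge\max\{z\sigma/2,\ H\}. \tag{12}$$

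Next let $j$ attain the maximum in the definition of $H$, let $f_k$ be the density of $e_k$ under $P$, and put
$$V=\frac1j\sum_{k\le j}\frac{1\{|e_k|\le H\}}{f_k(e_k)}.$$
For $k\le j$ we have $\sigma_j\le\sigma_k\le H$, so $1/f_k\le\sqrt{2\pi}H(1+j)$ on $[-H,H]$. Therefore $\mathrm E_PV=2H$ and $\operatorname{Var}_PV\le4\sqrt{2\pi}H^2\le11H^2$. Cantelli's inequality gives $P(V\ge H)\ge1/12$.

For $|t|\ge H$, let $P_{k,t}$ change the distribution of $e_k$ alone to $N(t,t^2)$. Its parameter is $t$, and the new density of $e_k$ is at least $\phi(2)/|t|$ on $[-H,H]$. Hence
$$\alpha\ge\frac1j\sum_{k\le j}P_{k,t}(t\notin C)\ge\frac{\phi(2)}{|t|}\,\mathrm E_P\bigl[V1\{t\notin C\}\bigr]\ge\frac{\phi(2)H}{|t|}\,P(t\notin C,\ V\ge H).$$
It follows that $P(t\in C)\ge1/24$ whenever $H\le|t|\le\phi(2)H/(24\alpha)$. Integration gives $12\,\mathrm E_P|C|\ge\phi(2)H/(24\alpha)-H$. By (12), $\mathrm E_P|C|\ge\phi(2)H/(312\alpha)$. Together with (12), this proves (i).

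(ii) Each $r_k$ is normal with standard deviation at most $K\sigma_k$, and $|\mathrm E_Pr_k|\le KH$. For $x\ge2$, the union bound gives
$$P\Bigl(\max_k|r_k-\mathrm E_Pr_k|>xKH\Bigr)\le\sum_{k\ge1}(1+k)^{-x^2}\le2^{2-x^2}.$$
Integrating shows that $\mathrm E_P\max_k|r_k|\le4KH$. Since $c\le2/(\pi\alpha)$, (1) yields $\mathrm E_Ph\le Kz\sigma+4cKH\le3K\Lambda(P)$. ∎

**Proof of Theorem 3.4.** By (1), $h_n$ is a norm of an affine function of $\zeta_n$, and $\hat\theta_n-\theta_n$ is linear in $\zeta_n$. Each of the events $\{\pm(\hat\theta_n-\theta_n)>h_n\}$ therefore states that $\zeta_n$ lies in a convex set. If $\zeta_n$ is replaced by a standard normal vector $\zeta$, the two events have total probability at most $\alpha$ by Theorem 2.1. Hence
$$P\bigl(|\hat\theta_n-\theta_n|>h_n\bigr)\le\alpha+2\sup_A\bigl|P(\zeta_n\in A)-P(\zeta\in A)\bigr|,$$
where the supremum is over convex Borel sets. Weak convergence to a distribution with a Lebesgue density is uniform over these sets (Ranga Rao, 1962), so the supremum tends to zero. ∎
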